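# Sharp Guarantees for Linear Taxes in a Bilevel Problem with Quantile Criterion and Independent Log-Concave Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Leader sets a tax rate for each of $m$ products. A Follower observes independent production costs with log-concave densities and solves a packing linear program with $l$ resources. The Leader maximizes the tax collection guaranteed with probability $\alpha\ge 1/2$. We prove that the worst-case ratio between the best taxation scheme of any form and the best linear taxes is, up to absolute constants,
$$\min\Big\{m,\ l,\ \ln\frac1{1-\alpha}+\ln\ln\big(16+\min\{m,\ln l\}\big)\Big\}.$$
For a fixed tolerance in the reliability level, and with oracle access to the cost distributions, a polynomial sampling algorithm attains the ratio $O(\min\{\ln\ln m,\ln\ln\ln l\})$. If the Follower's polytope may be described with auxiliary variables, approximating the best linear taxes within a small multiple of $\ln\ln m$ is NP-hard. If it is given by explicit resource constraints, every constant ratio is NP-hard.

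Keywords: *stochastic programming, bilevel problem, quantile criterion, linear taxation, item pricing, log-concave distribution, approximation threshold*

## INTRODUCTION

In a stochastic bilevel problem a Leader commits to a decision, the random parameters are realized, and a Follower responds optimally. Ivanov [1] studied a linear Follower with random objective coefficients and a Leader with a quantile criterion. He proved solvability and convergence of sample approximations, and applied the results to a State that taxes a Manufacturer with random costs.

That model raises two further questions. How much of the Manufacturer's surplus can tax rates collect reliably? Can good rates be found when there are many products, given that every sample approximation is again a nonconvex bilevel problem? Later work on stochastic bilevel problems treats risk measures and stability [2], polyhedral structure [3], and #P-hardness of exact evaluation [4], but does not answer these questions.

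The closest results concern item pricing with a deterministic or expected revenue criterion. Under very general assumptions, linear prices lose a logarithmic factor [5, 6]. A loss of order $\ln m$ occurs even for an additive buyer with independent values [7]. For monotone hazard rates, constant factors are known under special constraints, such as unit demand or cardinality and budget bounds [8, 9]. For subadditive buyers with independent items, the better of item pricing and a single bundle price is within a constant of optimal [10, 11], which does not bound the loss of linear prices alone. For a general packing polytope we know of no earlier sublogarithmic guarantee for linear prices, even in expectation, and of no such analysis under a quantile criterion.

We answer both questions for product-specific rates and independent log-concave costs. Theorem 1 gives the order of the loss in all three parameters $m$, $l$, and $\alpha\ge1/2$, with no relaxation of the reliability level and no exceptional levels. Theorem 2 gives an algorithm. Theorem 3 shows that $\ln\ln m$ is the approximation threshold when auxiliary variables are allowed in the description of the technology.

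Several ingredients are borrowed. Telescoping the buyer's profit along a geometric sequence of prices goes back to [5, 6], and a doubly logarithmic number of probability scales appears in [12]. The separation of large and small values follows the core–tail method [10, 13]. Proposition 2 combines an ex ante relaxation [14] with randomized rounding [15]. Geometric price levels were used in a reduction from a graph problem in [16].

Section 1 states the problem, and Section 2 establishes the estimates used later. Section 3 determines the loss of linear taxes. Section 4 presents the algorithm, and Section 5 the hardness results.

## 1. STATEMENT OF THE PROBLEM

The Manufacturer chooses a plan from a bounded set
$$Y\triangleq\{y\in\mathbb R^m\mid A_2y\le b_2,\ y\ge0\},\tag{1}$$
where $A_2\in\mathbb R^{l\times m}$ and $b_2\in\mathbb R^l$ are nonnegative. Product $j$ has price $c_j>0$ and unit cost $X_j\ge0$. **Throughout, the $X_j$ are independent and have log-concave densities.** Uniform, exponential, and truncated normal costs are included.

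The State chooses rates $u\in[0,1]^m$. Write $V_j\triangleq c_j-X_j$ for the margin and $p_j\triangleq u_jc_j$ for the tax per unit. The Follower's problem is
$$(V-p)^\top y\to\max_{y\in Y}.\tag{2}$$
Its solution $y(p)$ is almost surely unique [1, Proposition 1], and the collection is $T(p)\triangleq p^\top y(p)$. Any tax $p_j\ge c_j$ *bars* product $j$, that is, the product is almost surely not made. We may therefore allow all $p\ge0$.

For a random variable $\xi$ and $\alpha\in(0,1)$, put $Q_\alpha(\xi)\triangleq\max\{r\mid \mathbf P\{\xi\ge r\}\ge\alpha\}$. The Leader's problem is to find
$$R_\alpha\triangleq\sup_{p\ge0}Q_\alpha(T(p)).\tag{3}$$
This is the quantile problem of [1] with loss $-T$.

Our benchmark is
$$W_\alpha\triangleq Q_\alpha(h(V)),\qquad h(v)\triangleq\max_{y\in Y}v^\top y .$$
Under any scheme that lets the Manufacturer stay idle and pay nothing, the payment is at most $h(V)$. A lump-sum licence fee $W_\alpha$ is accepted with probability at least $\alpha$. Hence $W_\alpha$ is the optimum over all such schemes, and $R_\alpha\le W_\alpha$.

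**Remark 1.** The example in [1] uses one rate for all products. That restriction alone can cost a factor of order $m$. Take $Y=[0,1]^m$, $c_j=4^j$, and margins uniform on $[1,2]$. Then $W_\alpha\ge m$, whereas a common rate $u$ collects at most $\sum_{j:\,u4^j<2}u4^j<3$.

We use the notation
$$\nu\triangleq16+\min\{m,\ln l\},\qquad k\triangleq\lceil\log_2\nu\rceil,\qquad K\triangleq\lceil\log_2(2k+200)\rceil .$$
The letter $C$ denotes absolute constants that may change from line to line. Thus $K\le C\ln\ln\nu$.

## 2. PROPERTIES OF THE PROBLEM

Delete the products with $\mathbf P\{V_j>0\}=0$ or $\max_Yy_j=0$, and choose units so that $\max_Yy_j=1$. The resource constraints can then be written as $Ay\le\mathbf 1$ with entries in $[0,1]$. The function $h$ is monotone and sublinear, and
$$\max_jv_j^+\le h(v)=h(v^+)\le\sum_jv_j^+ .$$
Since the plan $y(p)$ remains feasible under any tax,
$$h(V-\lambda p)\ge h(V-p)-(\lambda-1)T(p),\qquad\lambda\ge0.\tag{4}$$
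For a set $J$ of products, $V_J$ denotes $V$ with the other coordinates replaced by zero. All statements below apply, with the same $\nu$, to the problem in which the products outside $J$ are barred.

A log-concave density has log-concave distribution and survival functions [17]. Consequently
$$F(x)\triangleq\mathbf P\{\max\nolimits_jV_j\le x\}$$
is log-concave, and the conditional law of $V_j-x$ given $V_j>x$ decreases stochastically in $x$. Define $s_j>0$ by $\mathbf P\{V_j>s_j\}=\frac12\mathbf P\{V_j>0\}$. Then, for $x\ge0$,
$$\mathbf P\{V_j>x+s_j\}\le\tfrac12\mathbf P\{V_j>x\},\qquad \mathbf E(V_j-x-s_j)^+\le\tfrac12\mathbf E(V_j-x)^+ .\tag{5}$$

We use two known concentration inequalities. First, let $\xi$ have independent coordinates in $[0,a]$. Setting $\xi_j$ to zero lowers $h(\xi)$ by at most $\xi_jy_j\le a$, where $y$ is a maximizer, and these decrements sum to at most $h(\xi)$. So $h/a$ is self-bounding, and [18, Theorem 6.12] gives
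$$\mathbf P\{h(\xi)\le\tfrac12\mathbf Eh(\xi)\}\le e^{-\mathbf Eh(\xi)/(8a)},\qquad \mathbf P\{h(\xi)\ge w\}\le e^{-w/(8a)}\quad(w\ge2\mathbf Eh(\xi)).\tag{6}$$
Second, there is an absolute $C_0\ge1$ with the following property [19]. If $\zeta$ has independent standard exponential coordinates and $\mathbf P\{\zeta\in B\}\ge1/2$, then, in the Euclidean metric,
$$\mathbf P\{\operatorname{dist}(\zeta,B)>x\}\le2e^{-x/C_0}.\tag{7}$$

**Proposition 1.** *If $\max_jV_j>b>0$, then $T(b\mathbf 1)\ge b$. Moreover, $W_\alpha\le\min\{m,l\}R_\alpha$.*

*Proof.* Put $U=\max_j(V_j-b)>0$. The optimal profit is at least $U$ and at most $U\sum_jy_j$. Hence $\sum_jy_j\ge1$.

A vertex of $Y$ has at most $\min\{m,l\}$ nonzero coordinates, so $h(V)\le\min\{m,l\}\max_jV_j^+$. If $W_\alpha>0$, apply the first claim with $b=W_\alpha/\min\{m,l\}$, noting that $\max_jV_j$ has no atoms. □

Next we find reference taxes above which the margins have only a short range left. Put
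$$\Psi(\theta)\triangleq h(\theta)+\sum_j\mathbf E(V_j-ks_j-\theta_j)^+ ,$$
and let $\Psi_J$ be the same function for the products in $J$.

**Proposition 2.** *There is $\theta\ge0$ with $\Psi(\theta)\le8\,\mathbf Eh(V)$.*

*Proof.* Let $D=2^k$. If $D\ge m$, then (5) gives $\Psi(0)\le\frac1m\sum_j\mathbf EV_j^+\le\mathbf Eh(V)$. Otherwise $D\ge16+\ln l$.

The convex function $\Psi$ satisfies $\Psi(\theta^+)\le\Psi(\theta)$ and is coercive on $\mathbb R^m_+$. It therefore attains its minimum over $\mathbb R^m$ at some $\theta\ge0$. By optimality, the vector with entries $x_j=\mathbf P\{V_j>\theta_j+ks_j\}$ is a subgradient of $h$ at $\theta$. This means that $x\in Y$ and $h(\theta)=\theta^\top x$.

By (5), $\mathbf P\{V_j>\theta_j\}\ge Dx_j$. Thin the events $\{V_j>\theta_j\}$ with independent coins to obtain indicators $I_j$ with $\mathbf EI_j=Dx_j$. Since the mean residual value is nonincreasing,
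$$\mathbf E\,V_jI_j\ge D\big(\theta_jx_j+\mathbf E(V_j-ks_j-\theta_j)^+\big),\qquad\text{so}\quad \sum_j\mathbf E\,V_jI_j\ge D\Psi(\theta).$$

For a row $a$ of $A$ we have $\mathbf E\,2^{a^\top I}\le e^{Da^\top x}\le e^D$, whence $\mathbf P\{a^\top I\ge3D\}\le e^{-D}$. Let $B_j$ be the event that every row has load below $3D$ when coordinate $j$ is omitted. It is independent of $(V_j,I_j)$, has probability at least $1-le^{-D}\ge1/2$, and implies $I/(4D)\in Y$. As $V_jI_j\ge0$,
$$\mathbf Eh(V)\ge\frac1{4D}\sum_j\mathbf P(B_j)\,\mathbf E\,V_jI_j\ge\frac{\Psi(\theta)}8.\qquad\square$$

The following proposition collects the surplus that is spread over many small margins.

**Proposition 3.** *Let $L\ge\ln2$, $b>0$, and $F(b)\ge e^{-L}$. Put $J=\{j\mid s_j\le b\}$ and $\mu=\mathbf Eh(V_J)$. Let $\Lambda$ be the least power of two not below $3C_0(L+2)$.*

(i) *We have $\mathbf Eh(\min\{V^+,b\mathbf 1\})\le\mu+2Lb$.*

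(ii) *Suppose that $\mu\ge100Lb$ and that $\theta\in\mathbb R^J_+$ satisfies $\Psi_J(\theta)\le9\mu$. Bar the products outside $J$, and put $d=s/2+\theta/200$ on $J$. Then one of the taxes*
$$d,\ \Lambda d,\ 2\Lambda d,\ \dots,\ 2^{K-1}\Lambda d\tag{8}$$
*collects at least $\mu/(C(L+K))$ with probability at least $1-e^{-L}$.*

*Proof.* Independence gives $\sum_j\mathbf P\{V_j>b\}\le-\ln F(b)\le L$. For $j\notin J$ we have $\mathbf P\{V_j>0\}\le2\mathbf P\{V_j>b\}$, and (i) follows by subadditivity.

For (ii), restrict all vectors to $J$. Put $G(t)=h(V-td)$ and let $g(t)$ be a median of $G(t)$.

*Profit under a low tax.* Let $\xi_j=(\min\{V_j,b\}-s_j/2)^+$ and $\sigma_j=s_j1\{V_j>0\}$. Then
$$V_j^+\le\xi_j+\sigma_j/2+(V_j-b)^+,\qquad \mathbf E[\xi\mid\sigma]\ge\sigma/4 .$$
Jensen's inequality gives $\mathbf Eh(\sigma)\le4\mathbf Eh(\xi)$, and (5) gives $\mathbf E(V_j-b)^+\le2b\,\mathbf P\{V_j>b\}$. Hence $\mu\le3\mathbf Eh(\xi)+2Lb$, so $\mathbf Eh(\xi)\ge0.3\mu$. Since $G(1)\ge h(\xi)-h(\theta)/200$, inequality (6) yields
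$$\mathbf P\{G(1)<\mu/10\}\le e^{-2L}\le e^{-L}/2.\tag{9}$$

*Profit under a high tax.* For $t\ge2^K$ we have $td\ge\theta+(k+100)s$. By (5), $\mathbf EG(t)\le9\cdot2^{-100}\mu$, and so $g(t)\le\mu/40$.

*Concentration.* Let $\bar F_j$ be the survival function of $V_j$. The variables $\zeta_j=-\ln\bar F_j(V_j)$ are independent standard exponentials. The convex function $-\ln\bar F_j$ has slope at least $(\ln2)/s_j$ to the right of $s_j$. Therefore $\max\{V_j,s_j\}$ is a $3d_j$-Lipschitz function of $\zeta_j$.

For $t\ge2$, the profit $G(t)$ depends on $V$ only through these maxima. Moving $\zeta$ by at most $\Lambda/3$ changes the $j$th maximum by at most $\Lambda d_j$. Apply (7) to the sets $\{G(t)\le g(t)\}$ and $\{G(t)\ge g(t)\}$. For $t\ge2\Lambda$ we obtain
$$\mathbf P\{G(t+\Lambda)>g(t)\}\le e^{-L}/2,\qquad \mathbf P\{G(t-\Lambda)<g(t)\}\le e^{-L}/2.\tag{10}$$

*Choice of the tax.* If $g(2\Lambda)\le\mu/20$, then (4), (9), and (10) give
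$$3\Lambda\,T(d)\ge G(1)-G(3\Lambda)\ge\mu/20$$
with probability at least $1-e^{-L}$. Otherwise, telescoping gives some $t\in\{\Lambda,2\Lambda,\dots,2^{K-1}\Lambda\}$ with $g(2t)-g(4t)\ge\mu/(40K)$. Here $t\le2t-\Lambda$ and $8t\ge4t+\Lambda$. By (4) and (10), with probability at least $1-e^{-L}$,
$$7\,T(td)\ge G(t)-G(8t)\ge\mu/(40K).\qquad\square$$

**Corollary 1.** *Some $p$ satisfies $\mathbf ET(p)\ge\mathbf Eh(V)/(4K)$.*

*Proof.* Take $\theta$ from Proposition 2 and repeat the two profit estimates with all products and no truncation. They give $\mathbf EG(1)\ge(\frac13-\frac1{25})\mathbf Eh(V)$ and $\mathbf EG(2^K)\le2^{-97}\mathbf Eh(V)$. By (4), $\sum_{i=0}^{K-1}T(2^id)\ge G(1)-G(2^K)$. □

To keep the reliability level exactly equal to $\alpha$, we must also collect on very rare events. The next two propositions serve this purpose.

**Proposition 4.** *Let $w\ge3200\,\mathbf Eh(V)>0$ and $\eta=\mathbf P\{h(V)\ge w\}>0$. Then some $p$ satisfies*
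$$\mathbf P\{T(p)\ge w/(20K)\}\ge\eta^{20}/K .$$

*Proof.* Put $V'_j=V_j1\{V_j>s_j\}$ and $\sigma_j=s_j1\{V_j>0\}$, so that $h(V)\le h(V')+h(\sigma)$. Given $\sigma$, the positive margins exceed their $s_j$ independently with probability $1/2$. Evaluating $V'$ at a maximizer for $\sigma$ and using symmetry, we get $h(V')\ge h(\sigma)/2$ with conditional probability at least $1/2$. Thus
$$\eta\le\mathbf P\{h(V')\ge w/3\}+\mathbf P\{h(\sigma)\ge2w/3\}\le3\,\mathbf P\{h(V')\ge w/3\}.$$

Take $\theta$ from Proposition 2, so that $\Psi(\theta)\le w/400$. Put
$$\xi_j=(V_j-ks_j-\theta_j)^+,\quad M=\ln(6/\eta),\quad \rho=\frac w{400M},\quad \rho_j=\max\{s_j,\rho\}.$$
For $0<\lambda\le1/(4s_j)$, split the tail integral into intervals of length $s_j$. By (5),
$$\mathbf Ee^{\lambda\xi_j}-1\le\lambda\,\mathbf E\xi_j\sum_{i\ge0}e^{(i+1)/4}2^{-i}\le4\lambda\,\mathbf E\xi_j .$$
Hence $\mathbf E\exp(\frac14\sum_j\xi_j/\rho_j)\le e^{\Psi(\theta)/\rho}\le e^M$. By Markov's inequality, the event
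$$B=\Big\{h(V')\ge w/3,\ \ \sum\nolimits_j\xi_j/\rho_j\le8M\Big\}$$
has probability at least $\eta/3-e^{-M}=\eta/6$.

We now choose the taxes at random. Draw independent integers $n_j\ge0$ with $\mathbf P\{n_j=i\}=2^{-i-1}$, and put $d_j=\theta_j+(1+n_j)s_j/2$. Fix $V\in B$, a maximizer $y$ for $V'$, and the set $S=\{j\mid\xi_j\ge s_j\ge\rho\}$. Consider two independent events:

- $n_j=\lfloor\xi_j/s_j\rfloor$ for all $j\in S$. This has probability at least $4^{-8M}$.
- The set $S'=S\cup\{j\notin S\mid n_j=0\}$ carries at least half of $\sum_jV_j'y_j$. This has probability at least $1/2$.

Suppose that both occur. Every $j\in S'$ with $V'_j>0$ satisfies $V_j\ge(1+n_j)s_j$, so $V_j-d_j\ge V_j/2-\theta_j$. Therefore $h(V-d)\ge w/12-w/400$.

On the other hand, $(V_j-2^Kd_j)^+\le(\xi_j-(1+n_j)s_j)^+$, which vanishes if $s_j\ge\rho$. Therefore
$$h(V-2^Kd)\le\sum_{j:\,s_j<\rho}\xi_j\le8M\rho=w/50 .$$
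By (4), $\sum_{i=0}^{K-1}T(2^id)\ge w/20$.

Choose $i\in\{0,\dots,K-1\}$ uniformly. The random tax $2^id$ collects at least $w/(20K)$ with probability at least
$$\frac\eta6\cdot\frac{4^{-8M}}{2K}\ge\frac{(\eta/6)^{13}}{2K}\ge\frac{\eta^{20}}K,$$
where we used $\eta\le1/3200$. Some realization of the tax does at least as well. □

**Proposition 5.** *If $\xi$ has independent coordinates in $[0,a]$ and $x\ge a$, then*
$$\mathbf P\{h(\xi)\ge4x\}\le\mathbf P\{h(\xi)\ge x\}^2 .$$

*Proof.* Round the coordinates down to multiples of $a/m$, obtaining $\tilde\xi$. If $h(\xi)\ge4x$, then $\tilde\xi^\top y\ge2x+a$ for some $y\in Y$. Each term is at most $a$, so the coordinates split into two sets that each contribute at least $x$. Thus the event $\{h(\tilde\xi)\ge x\}$ is certified by each of two disjoint sets of coordinates. In a finite product space, the van den Berg–Kesten–Reimer inequality [20] bounds the probability of this by $\mathbf P\{h(\tilde\xi)\ge x\}^2$. □

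## 3. THE LOSS OF LINEAR TAXATION

Let $\Gamma(m,l,\alpha)$ be the least number such that $W_\alpha\le\Gamma R_\alpha$ for every problem of Section 1 with at most $m$ products and at most $l$ resources.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $m,l\ge1$ and $\alpha\in[1/2,1)$,*
$$\frac\Delta C\le\Gamma(m,l,\alpha)\le C\Delta,\qquad \Delta\triangleq\min\Big\{m,\ l,\ \ln\frac1{1-\alpha}+\ln\ln\nu\Big\}.$$

In this section $\beta=1-\alpha=e^{-L}$.

*Proof of the upper bound.* By Proposition 1, it suffices to show that $W_\alpha\le C(L+K)b$ for every $b>R_\alpha$. For such $b$, Proposition 1 gives $F(b)>\beta$. With $J$ and $\mu$ as in Proposition 3, Propositions 2 and 3 give $\mu\le C(L+K)b$.

Put $n=C_*(L+K)$ and $w=nb$, where the absolute constant $C_*$ is large enough for the estimates below. Suppose that $W_\alpha\ge w$. We construct a tax that collects at least $b$ with probability at least $\alpha$, contradicting $b>R_\alpha$.

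Let $\mathbf P'$ be the conditional law given $\max_jV_j\le2b$. Under $\mathbf P'$ the margins are independent and stochastically smaller than under $\mathbf P$. Proposition 3(i) gives $\mathbf E'h(V)\le2\mu+4Lb\le w/2$. By (6),
$$\eta\triangleq\mathbf P'\{h(V)\ge w\}\le e^{-n/16}.$$
Since $\beta\ge\mathbf P\{h(V)<w\}\ge F(2b)(1-\eta)$, we have
$$\beta<F(b)\le F(2b)\le\beta e^{2\eta}.$$
In particular, $\eta>0$. Independence and the log-concavity of $F$ now give
$$\sum_j\mathbf P'\{V_j>b\}\le\ln\frac{F(2b)}{F(b)}\le2\eta,\tag{11}$$
$$F(2w+2b)\le\beta e^{(4n+2)\eta}\le\beta+(4n+2)\eta.\tag{12}$$

For $j\in J$, inequality (5) gives $\mathbf P\{V_j>2b\}\le\mathbf P\{b<V_j\le2b\}\le\mathbf P'\{V_j>b\}$. Hence, by (11),
$$\mathbf P\{h(V_J)\ge w\}\le2\eta+\mathbf P'\{h(V_J)\ge w\}\le3\eta.\tag{13}$$

For $j\notin J$ we have $\mathbf P\{V_j>0\}\le2\mathbf P\{V_j>b\}$. Monotonicity of the residual law then gives $\mathbf P\{0<V_j\le b\}\le2\mathbf P\{b<V_j\le2b\}$. By (11), the $\mathbf P'$-probability that some margin outside $J$ is positive is at most $6\eta$. Put $w'=w/4^6$ and apply Proposition 5 six times under $\mathbf P'$:
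$$\mathbf P\{h(V_J)\ge w'\}\ge\mathbf P'\{h(V_J)\ge w'\}\ge\eta^{1/64}-6\eta\ge\eta^{1/40}.$$
For large $C_*$ we have $w'\ge\max\{3200\mu,20Kb\}$. Proposition 4 supplies taxes on $J$ that, with the other products barred, collect at least $b$ with probability at least $\sqrt\eta/K$.

Keep these taxes on $J$, and set $p_j=2b$ outside $J$. We show that $T(p)\ge b$ on two disjoint events.

On the first event, all margins outside $J$ are below $2b$ and the problem on $J$ yields at least $b$. By independence, its probability is at least $\beta\sqrt\eta/K$.

On the second event, $\max_jV_j>2w+2b$ and $h(V_J)<w$. The maximum is then attained outside $J$, so $U=\max_{j\notin J}(V_j-2b)>2w$. The optimal profit lies between $U$ and $U\sum_{j\notin J}y_j+w$. Hence $\sum_{j\notin J}y_j\ge1/2$ and $T(p)\ge b$. By (12) and (13), this event has probability at least $\alpha-(4n+5)\eta$.

Altogether,
$$\mathbf P\{T(p)\ge b\}\ge\alpha+\sqrt\eta\,\Big(\frac{e^{-L}}K-(4n+5)e^{-n/32}\Big)\ge\alpha .\qquad\square$$

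The lower bound needs two examples. The first shows the cost of high reliability.

**Example 1.** Let $n$ be an integer with $1\le n\le\min\{m,l,L/3\}$. Take $n$ products with price $2n+2$, standard exponential margins conditioned on $[0,2n+2]$, and
$$Y=\Big\{y\ge0\ \Big|\ y_j+\frac1n\sum_{i\ne j}y_i\le1,\ \ j=1,\dots,n\Big\}.$$
Since $\mathbf 1/2\in Y$ and the densities are at most $2$, we have $\mathbf P\{h(V)<x\}\le(4x)^n/n!\le(4ex/n)^n$. Hence $W_\alpha\ge n\beta^{1/n}/(4e)$.

Suppose that $Q_\alpha(T(p))>0$, and let $p_j$ be the smallest tax. Nothing is made when all margins are below $p_j$, so $(1-e^{-p_j})^n\le\beta$. This gives $p_j\le2\beta^{1/n}<1$. The event $\{V_j>n+1;\ V_i\le1\text{ for }i\ne j\}$ has probability at least $e^{-n-1}2^{-n}>e^{-3n}\ge\beta$. On this event the optimal plan is the $j$th unit vector, and $T(p)=p_j$. Thus $R_\alpha\le2\beta^{1/n}$ and $\Gamma\ge n/(8e)$.

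The second example and the reductions of Section 5 share a construction, in which we do not normalize the units. A *group* consists of $M$ products with price $M$ whose margins have density proportional to $2^{-v}$ on $[0,M]$. For an integer $a\ge1$ such that $N_a=M2^{-a}$ is an integer, the *block of level $a$* in this group is
$$Z_a\triangleq\Big\{y\in\mathbb R_+^M\ \Big|\ y_j\le\frac1{aN_a},\ \ \sum_jy_j\le\frac1a\Big\}.$$
Its support function $h_a(v)$ is $1/a$ times the average of the $N_a$ largest numbers $v_j^+$. The block is the polymatroid with rank function $f_a(S)=\min\{|S|/N_a,1\}/a$. By the sum theorem for polymatroids [21, Chapter 44], for $\lambda_a\ge0$,
$$\sum_a\lambda_aZ_a=\Big\{y\ge0\ \Big|\ y(S)\le\sum_a\lambda_af_a(S)\text{ for all }S\Big\},\qquad y(S)\triangleq\sum_{j\in S}y_j.\tag{14}$$
The *effective tax* of the group is $\pi(p)\triangleq-\log_2\big(\frac1M\sum_j2^{-p_j}\big)$.

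**Proposition 6.** *For every fixed $p\ge0$, with probability at least $1-3e^{-N_a/4}$,*
$$\big|h_a(V-p)-(1-\pi(p)/a)^+\big|\le4/a.\tag{15}$$

*Proof.* Write $N=N_a$ and $\pi=\pi(p)$. Removing the truncation at $M$ changes probabilities by at most $M2^{-M}\le e^{-N/4}$. So assume that $\mathbf P\{V_j>v\}=2^{-v}$ for $v\ge0$.

Let $t=(a-\pi)^+$ and $\Sigma=\sum_j(V_j-p_j-t)^+$. Then $\mathbf E\,2^{\Sigma/2}=\prod_j(1+2^{-p_j-t})\le e^N$, so $\mathbf P\{\Sigma>4N\}\le e^{-N/4}$. The upper estimate follows from $ah_a(V-p)\le t+\Sigma/N$.

The lower estimate is trivial if $\pi>a-1$. Otherwise the number of $j$ with $V_j-p_j>a-1-\pi$ has mean $2N$. By Chernoff's bound, it is at least $N$ except with probability $e^{-N/4}$. □

We use the levels $a_i=q^i$, $i=1,\dots,H$, for an integer $q\ge32$. Call a realization *regular* for $p$ if (15) holds for all groups, all levels, and the four taxes $0,p/2,p,2p$. With $G$ groups, the probability of irregularity is at most
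$$12\,GH\exp(-M2^{-a_H}/4).\tag{16}$$

Consider one block of level $a$, or the convex hull of such blocks in several groups. Let $\pi$ be the least effective tax of the groups involved. On a regular realization, the maximal profit over this set is within $4/a$ of $(1-\pi/a)^+$. Apply (4) with $\lambda=0$ and $\lambda=1/2$, noting that $\pi(p/2)\ge\pi(p)/2$ by Jensen's inequality. The payment $t$ at any maximizer then satisfies
$$t\le2,\qquad t\le\frac\pi a1\{\pi<2a\}+\frac8a.\tag{17}$$
If $p$ is constant within each group and $2\pi\le a$, then (4) with $\lambda=2$ also gives
$$t\ge(\pi-8)/a.\tag{18}$$
Finally, one effective tax can collect substantially from only a few levels:
$$\sum_i\Big(\frac\pi{a_i}1\{\pi<2a_i\}+\frac8{a_i}\Big)\le3\qquad\text{for every }\pi\ge0.\tag{19}$$
Over a Minkowski sum, the Follower optimizes each summand separately, and both profits and payments add.

**Example 2.** Take one group, $q=32$, $M=4^{a_H}$, and $Y=\sum_{i=1}^HZ_{a_i}$. By (14), $2^M$ resources suffice. On regular realizations we have $h(V)\ge H/2$, while $T(p)\le3$ by (17) and (19).

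Choose the largest $H$ with $M\le\min\{m,\ln l\}$. For large $\nu$ this gives $H\ge(\ln\ln\nu)/C$. If also $L\le\ln\ln\nu$, then (16) is at most $12He^{-\sqrt M/4}<\beta$. Hence $W_\alpha\ge H/2$ and $R_\alpha\le3$.

Since $T(p)\le M$ always, this example also shows that the order in Corollary 1 is sharp.

*Proof of the lower bound in Theorem 1.* Clearly $\Gamma\ge1$, which covers bounded $\Delta$. If $L\ge\ln\ln\nu$, then $\Delta\le2\min\{m,l,L\}$ and Example 1 applies. Otherwise $\Delta\le2\ln\ln\nu$ and Example 2 applies. □

## 4. A SAMPLING ALGORITHM

We assume that the costs can be sampled and that their distribution functions and inverses can be evaluated. These operations and real arithmetic have unit cost. The polytope $Y$ may be given explicitly by (1), or by an *extended formulation*, that is, as the projection of an explicitly described polyhedron. In the latter case $Y$ must still have the form (1), possibly with exponentially many rows, and we use $\nu=16+m$.

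Fix $\varepsilon\in(0,1-\alpha)$ and $\delta\in(0,1)$. Put
$$L=\ln(2/\varepsilon),\qquad N=\lceil8\varepsilon^{-2}\ln(2(K+2)/\delta)\rceil .$$
Let $\widehat Q(\xi)$ be the value of $Q_{\alpha+\varepsilon/4}$ for the empirical distribution of $N$ fresh copies of $\xi$. The algorithm is as follows.

1. Normalize the units as in Section 2, and compute the numbers $s_j$.
2. Compute $b=\widehat Q(\max_jV_j^+)$. If $b=0$, return $p=0$ and $r=0$.
3. Put $J=\{j\mid s_j\le b\}$, and find $\theta\ge0$ that minimizes $\Psi_J$ to within $2b$.
4. Compute $\widehat Q(T(p))$ for each of the $K+1$ taxes (8), with the products outside $J$ barred.
5. Among the resulting pairs $(p,\widehat Q(T(p)))$ and the pair $(b\mathbf 1,b)$, return a pair $(p,r)$ with the largest $r$.

**Theorem 2.** *The number of operations, and the number and size of the linear programs solved, are polynomial in the size of the description of $Y$, in $1/\varepsilon$, and in $\ln(1/\delta)$. With probability at least $1-\delta$, the output satisfies*
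$$\mathbf P\{T(p)\ge r\}\ge\alpha,\qquad r\ge\frac{W_{\alpha+\varepsilon}}{C(\ln(1/\varepsilon)+\ln\ln\nu)} .$$

*Proof.* Only Step 3 needs a comment on complexity. For $j\in J$, truncate $(V_j-ks_j)^+$ at $b\lceil\log_2(2m)\rceil$ and round it down to a multiple of $b/m$. By (5), this lowers $\Psi_J$ by at most $2b$, uniformly in $\theta\ge0$. Once $h(\theta)$ is written in dual form, minimizing the modified function is a linear program of polynomial size.

By the Dvoretzky–Kiefer–Wolfowitz inequality [22], an empirical distribution function has uniform error above $\varepsilon/4$ with probability at most $2e^{-N\varepsilon^2/8}$. So with probability at least $1-\delta$ all $K+2$ estimates satisfy $Q_{\alpha+\varepsilon/2}\le\widehat Q\le Q_\alpha$. Assume this. Together with Proposition 1, it gives the first inequality. It also gives
$$1-F(b)\le\alpha+\varepsilon/2,\qquad\text{so}\quad F(b)\ge e^{-L}.$$

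If $b=0$, then $W_{\alpha+\varepsilon}=0$ and we are done. Let $b>0$. If $\mu\ge100Lb$, then $\Psi_J(\theta)\le8\mu+2b\le9\mu$, so Proposition 3(ii) applies, with success probability $1-\varepsilon/2\ge\alpha+\varepsilon/2$. Since also $r\ge b$, in all cases $\mu\le C(L+K)r$.

Put $w=2\mu+16Lb$. Proposition 3(i) and (6) give
$$\mathbf P\{h(V)\ge w\}\le1-F(b)+e^{-2L}<\alpha+\varepsilon .$$
Hence $W_{\alpha+\varepsilon}\le w\le C(L+K)r$. □

## 5. COMPLEXITY OF APPROXIMATION

Theorem 1 limits any algorithm that is compared with $W_\alpha$. We now show that comparison with the smaller value $R_\alpha$ is also hard.

Fix $\delta\in(0,1/2)$. In the *$\rho$-gap problem* we are given an instance and a number $t>0$, and must distinguish $R_{1-\delta}\ge\rho t$ from $R_\delta\le t$. Hardness of this problem rules out approximation even with a large tolerance in reliability.

**Theorem 3.** *The following hold for every fixed $\delta$, even if all prices equal an integer $M$ and all costs have density proportional to $2^x$ on $[0,M]$.*

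(i) *If $Y$ is given by an extended formulation, the $\rho$-gap problem is NP-hard for $\rho=(\ln\ln m)/C$, with an absolute constant $C$.*

(ii) *If $Y$ is given explicitly by* (1)*, the $\rho$-gap problem is NP-hard for every constant $\rho>1$.*

Both reductions start from a graph on $n$ vertices, where $n$ may be assumed large. There is one group $(v,j)$ for each vertex $v$ and each $j=1,\dots,H$. We write $\pi_{v,j}$ for its effective tax and $Z(v,j;i)$ for its block of level $a_i$. In both reductions (16) tends to zero, so it suffices to estimate $T(p)$ on regular realizations.

*Proof of* (i). There is a rational $\gamma\in(0,1/10]$ for which the following is NP-hard [23]: given a graph of maximum degree $3$ and an integer $\kappa$, decide whether its vertex cover number is at most $\kappa$ or exceeds $(1+10\gamma)\kappa$. After deleting isolated vertices and discarding trivial instances, the edge set $\mathcal E$ satisfies $n/2\le|\mathcal E|\le3\kappa$.

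Take $q=\lceil32/\gamma\rceil$, $H=\lfloor\log_q\log_2n\rfloor$, and $M=n2^{a_H}\le n^2$. Then $m=nHM\le n^4$ and $H\ge(\ln\ln m)/C$. Put $\widehat Z(v;i)=\operatorname{conv}\bigcup_jZ(v,j;i)$ and
$$\mathcal A_i=\frac1{|\mathcal E|}\sum_{vw\in\mathcal E}\operatorname{conv}\big(Z(v,i;i)\cup Z(w,i;i)\big),$$
$$\mathcal B_i=\frac{1-\gamma}\kappa\sum_v\widehat Z(v;i),\qquad \mathcal C_i=(1-\gamma)\operatorname{conv}\bigcup_v\widehat Z(v;i),$$
$$Y=\sum_{i=1}^H\operatorname{conv}(\mathcal A_i\cup\mathcal B_i\cup\mathcal C_i).$$
These operations preserve downward closedness in the orthant, so $Y$ has the form (1). The standard formulation for convex hulls of unions [24] gives an extended formulation of polynomial size. At each level the Follower chooses the most profitable of the three sets.

*A cover $S$ with $|S|\le\kappa$ exists.* For $v\in S$, tax all products of $(v,i)$ at $\gamma a_i/2$, and bar the other groups. The profit on $\mathcal A_i$ is at least $1-\gamma/2-4/q$. The profits on $\mathcal B_i$ and $\mathcal C_i$ are at most $(1-\gamma)(1+4/q)$, which is smaller. So $\mathcal A_i$ is chosen at every level, and (18) gives
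$$T(p)\ge H(\gamma/2-8/q)\ge\gamma H/4 .$$

*Every cover is larger than $(1+10\gamma)\kappa$.* Let $p$ be arbitrary, and put $r_v=\min_j\pi_{v,j}$ and $r=\min_vr_v$. By (17) and (19), the levels at which $\mathcal B_i$ is chosen pay at most $3n/\kappa\le18$ in total. Those at which $\mathcal C_i$ is chosen pay at most $3$.

Now consider the levels at which $\mathcal A_i$ is chosen. Each pays at most $2$. Those with $2a_i\le r$ pay at most $\sum_i8/a_i\le1$ in total, and at most two levels satisfy $r/2<a_i<qr$. We claim that $\mathcal A_i$ is chosen at no more than one level with $a_i\ge qr$.

At such a level, $\mathcal C_i$ offers profit at least $1-\gamma-5/q$, so $\mathcal A_i$ must offer as much. The profit on $\mathcal A_i$ is at most $4/q$ plus the fraction of edges that meet $S=\{v\mid r_v<a_i\}$. Thus $S$ misses at most $2\gamma|\mathcal E|\le6\gamma\kappa$ edges, which forces $|S|\ge(1+4\gamma)\kappa$. At every later level $i'$, the profit on $\mathcal B_{i'}$ is then at least
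$$(1-\gamma)(1+4\gamma)(1-5/q)>1+\gamma>1+4/q .$$
This exceeds the profit on $\mathcal A_{i'}$ and proves the claim.

Therefore $T(p)\le18+3+1+6=28$. The gap is $\gamma H/112\ge(\ln\ln m)/C$. □

*Proof of* (ii). For every fixed integer $r\ge5$, it is NP-hard to distinguish graphs with an independent set of size at least $n/4$ from graphs with independence number at most $n/r$ [25]. Take $q=32$, $H=r^2$, and $M=2^{a_H}\lceil8\ln n\rceil$. Let
$$\Pi=\{(x,z)\in[0,1]^{2n}\mid x_v+z_w\le1\text{ whenever }v,w\text{ are adjacent}\}.$$
This polytope is integral, because its constraint graph is bipartite. Define $Y=\sum_{i=1}^HY_i$, where
$$Y_i=\bigcup_{(x,z)\in\Pi}\ \sum_v\Big(x_vZ(v,i;i)+\frac8r\,z_v\sum_{j<i}Z(v,j;i)\Big).$$

*Explicit description.* Let $y_{v,j}$ be the part of $y$ in the group $(v,j)$. For $j=H,\dots,1$ define recursively
$$\xi_{v,j}(y)=\max_{S\ne\varnothing}\frac{\Big(y_{v,j}(S)-\frac8r\sum_{i>j}f_{a_i}(S)\big(1-\max_{w\sim v}\xi_{w,i}(y)\big)\Big)^+}{f_{a_j}(S)},$$
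where a maximum over no neighbors is zero. By (14) and downward induction, any representation of $y\in Y$ through points $(x^i,z^i)\in\Pi$ satisfies $x^j_v\ge\xi_{v,j}(y)$. Conversely, if $y\ge0$ and all $\xi_{v,j}(y)\le1$, then $x^i_v=\xi_{v,i}(y)$ and $z_v^i=1-\max_{w\sim v}\xi_{w,i}(y)$ give a representation. Thus
$$Y=\{y\ge0\mid\xi_{v,j}(y)\le1\text{ for all }v,j\}.$$
The depth $H$ is constant and $2^M$ is polynomial in $n$. So each $\xi_{v,j}$ expands into a maximum of polynomially many affine functions with nonnegative linear coefficients. As $0\in Y$, this produces a description (1) in polynomial time.

At level $i$ the Follower maximizes $\sum_v(\varphi_vx_v+\chi_vz_v)$ over $\Pi$. Here $\varphi_v\ge0$ is the profit on $Z(v,i;i)$, and $\chi_v\ge0$ is $8/r$ times the sum of the profits on $Z(v,j;i)$ over $j<i$. Since the optimal plan is almost surely unique, we may compute the payment from any optimal integral $(x,z)$.

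*An independent set $S$ with $|S|\ge n/4$ exists.* For $v\in S$, tax all products of $(v,i)$ at $a_i/2$, and bar the other groups. Then $x=z=\mathbf 1_S$ is optimal at every level, and (18) gives $T(p)\ge r^2n/16$.

*The independence number is at most $n/r$.* Let $p$ be arbitrary. Call the group $(v,i)$ *active* if $\pi_{v,i}<2a_i$. For each $v$, call its first $r$ active groups *early* and its remaining active groups *late*. Let $e_i$ be the number of early groups with second index $i$, so that $\sum_ie_i\le rn$.

At level $i$, let $S_i$ be the set of $v$ such that $(v,i)$ is late and $x_v=1$. For such $v$, each earlier active group gives profit at least $1-6/32>1/2$ at level $i$. Hence $\chi_v\ge4$. The vertices with $x_v=z_v=1$ form an independent set, so at least $|S_i|-n/r$ members of $S_i$ have $z_v=0$. Comparing $(x,z)$ with the feasible point $(0,\mathbf 1)$ gives
$$4\Big(|S_i|-\frac nr\Big)\le\sum_{v:\,z_v=0}\chi_v\le\sum_{v:\,x_v=1}\varphi_v\le2|S_i|+2e_i+\frac{4n}{a_i}.$$
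Summing over $i$ yields $\sum_i|S_i|\le4rn$.

By (17), the terms with coefficients $x_v$ pay at most $2\sum_i(|S_i|+e_i)+n\le11rn$. By (19), the terms with coefficients $z_v$ pay at most $3\cdot\frac8r\cdot nH=24rn$. Thus $T(p)\le35rn$. The gap $r/560$ can be made arbitrarily large. □

In particular, fix $\alpha$ and $\varepsilon$, and allow extended formulations. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial algorithm has the guarantee of Theorem 2 with ratio $o(\ln\ln m)$, even if $W_{\alpha+\varepsilon}$ is replaced by $R_{\alpha+\varepsilon}$.

## CONCLUSION

For a packing technology with independent log-concave costs, we determined up to absolute constants how much guaranteed collection is lost by using product-specific linear taxes. Reliability contributes $\ln(1/(1-\alpha))$, the technology contributes the smaller of $\ln\ln m$ and $\ln\ln\ln l$, and the sum is capped by $\min\{m,l\}$. With a fixed tolerance in reliability, a short list of candidate taxes attains the technological term. For extended formulations, improving its order is NP-hard.

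Two questions remain open. For explicit resource constraints, the best polynomial ratio is at most $O(\ln\ln\ln l)$ and is unbounded unless $\mathrm{NP}\subseteq\mathrm{BPP}$, but we have not determined its order. Our proofs also use independence throughout, and we do not know whether Theorem 1 extends to dependent log-concave costs.
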